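\documentclass{amsart}

\usepackage{amsthm,amsmath,amssymb,mathtools,enumitem}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}[lemma]{Theorem}
\newtheorem{definition}[lemma]{Definition}

\newcommand{\reals}{\mathbb{R}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\lowtheta}{\theta_*}
\newcommand{\est}{\hat{\theta}}
\newcommand{\estlow}{\hat{\theta}_{*n}}
\newcommand{\estupp}{\hat{\theta}^*_n}
\newcommand{\ind}{\mathbf{1}}

\title[Sharp error bounds for imprecise Monte Carlo simulation]{Sharp error bounds for imprecise Monte Carlo simulation without tail assumptions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We study the estimation of a lower prevision by a lower envelope of sample means. Troffaes bounded the error of this estimator by a Talagrand functional under a sub-Gaussian assumption. Assuming only integrability, we give a bound for every sample size and every moment, and we prove that, for every noise process, it is attained up to a universal constant in the worst case over the means. The bound comes from a one-sided decomposition theorem for empirical processes, which extends the two-sided theorem of Bednorz, Martynek and Talagrand to families where symmetrisation gives no information. We also identify the almost sure limit of the estimator, and so replace the Glivenko-Cantelli condition for consistency by a necessary and sufficient one. As an application, we bound the error of imprecise importance sampling in terms of the smallest average weight, and we construct a coherent self-normalised estimator that needs no tail assumption on the weights.
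\end{abstract}

\maketitle

\section{Introduction}

A lower prevision is an infimum of expectations. The usual way to simulate it is to estimate all these expectations from one sample, and to take the lower envelope of the results. The same estimator appears in stochastic programming \cite{MMW} and in learning theory. Three lines of work bear on its accuracy.

A first line gives \emph{sufficient conditions}. Troffaes \cite{Troffaes} proved that the estimator is consistent for Glivenko-Cantelli classes. For sub-Gaussian processes, he bounded its mean absolute error by
\begin{equation}\label{eq:old}
L(\sigma_1+\gamma_2)/\sqrt n,
\end{equation}
with a corresponding tail bound. Here $n$ is the sample size, $\sigma_1$ is the smallest standard deviation, $\gamma_2$ is the Talagrand functional of the noise, and $L$ is a universal constant. Decadt, de Cooman and De Bock \cite{DCB} extended the first result to strong consistency and gave practical criteria for it. Dirksen \cite{Dirksen} has sharper tail bounds for chaining, and further finite sample bounds for optimal values are in \cite{GJN,WuYang}.

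A second line gives \emph{qualitative characterisations}. Talagrand \cite{Tal87} characterised Glivenko-Cantelli classes. Vapnik and Chervonenkis \cite{VC} showed that a strengthened form of consistency, required simultaneously for a range of subfamilies, is equivalent to uniform convergence from one side. They characterised the latter for bounded classes.

A third line gives \emph{matching upper and lower bounds}. Bednorz and Lata{\l}a \cite{BL} did so for Bernoulli processes. Building on this, Bednorz and Martynek \cite{BM} obtained a decomposition theorem whose version for empirical processes is in Talagrand's book \cite[Theorem~6.8.3]{Tal21}. It says that the expected largest \emph{absolute} deviation always splits, up to a universal constant, into a chaining part and a part without cancellation. Park and Pham \cite{PP} described the second part by a union bound. Recent work includes new proofs of the Bernoulli theorem \cite{LZ,BMM} and an extension to symmetric variables with log-concave tails \cite{HWW}.

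The decomposition theorem does not determine the error of a lower envelope. One sample mean that is much too low ruins the envelope, whereas one that is much too high usually has no effect. Symmetrisation, on which the theorem rests, erases this difference. The difference matters in importance sampling, where the weights are bounded below but often have heavy upper tails. In Section~\ref{sec:example}, the error has order $\sqrt{\log n/n}$, although both $\gamma_2$ and the expected largest absolute deviation are infinite.

Our principal contribution is a one-sided decomposition theorem (Theorem~\ref{thm:main}). It removes the sub-Gaussian assumption behind \eqref{eq:old}, and even the assumption of finite variance. It covers all moments, and no bound that depends on the noise alone can improve on it by more than a universal factor. The proof follows the scheme of \cite{BM,Tal21}. The new steps are a replacement for symmetrisation, which applies the Bernoulli theorem to a random subset of the parameters, and a comparison inequality that isolates the harmful side of the remainder. A second contribution is a formula for the limit of the estimator (Theorem~\ref{thm:limit}), which decides consistency for each individual problem.

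We then turn to importance sampling. We show that a single quantity, the smallest average weight over the credal set, controls the error for all bounded gambles. We also show that the weights can be trimmed so that the self-normalised estimator obeys a bound of the form \eqref{eq:old} with no tail assumption. Truncation of weights is due to Ionides \cite{Ionides}, and Bartl and Mendelson \cite{BaM} reached the $\gamma_2$ rate for heavy-tailed classes by chaining robust mean estimators. Our estimator differs from theirs in being a lower envelope of weighted averages, and therefore coherent.

Section~\ref{sec:estimation} contains the general theory. Section~\ref{sec:is} treats importance sampling, with an example and some open questions. Section~\ref{sec:conclusion} sums up.

\section{Lower Envelope Estimation}
\label{sec:estimation}

In this section we fix the setting, find the limit of the lower estimator, and then determine its error at a finite sample size.

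\subsection{Estimators for the Infimum of a Function}

Let $X=(X_1,X_2,\dots)$ be an i.i.d.\ sequence with distribution $Q$ on a measurable space $\mathcal X$. Write $Qu\coloneqq\int u\,\mathrm dQ$ and $Q_nu\coloneqq\frac1n\sum_{i=1}^nu(X_i)$. Let $\T$ be a non-empty countable set, and let $f_t=\est(\cdot,t)$ be an integrable function for each $t\in\T$. Put
\begin{align}
\theta(t)&\coloneqq Qf_t, & \lowtheta&\coloneqq\inf_t\theta(t), &
\est_n(X,t)&\coloneqq Q_nf_t, & \estlow&\coloneqq\inf_t\est_n(X,t).
\end{align}
We assume that $\lowtheta$ is finite. Clearly $E(\estlow)\le\lowtheta$. With the \emph{noise} $y_t\coloneqq\theta(t)-f_t$ and the \emph{gap} $g(t)\coloneqq\theta(t)-\lowtheta$, we have $Qy_t=0$ and
\begin{equation}\label{eq:identity}
\lowtheta-\estlow=\sup_t\bigl(Q_ny_t-g(t)\bigr).
\end{equation}

In \cite{Troffaes}, the parameter ranges over a compact subset of a Euclidean space, and $f_t(x)$ is continuous in $t$. That setting reduces to ours. Choose a countable $\T$ such that the points $(t,\theta(t))$, $t\in\T$, are dense in the graph of $\theta$. Then none of the infima and suprema above changes.

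We write $u^+$ and $u^-$ for positive and negative parts. The norm $\|\cdot\|_p$ is the $L^p$ norm of a random variable, whilst $|\cdot|_2$ and $|\cdot|_\infty$ are the norms of $L^2(Q)$ and $L^\infty(Q)$. The letter $L$ stands for a universal constant, not necessarily the same at each occurrence.

\subsection{Consistency}

The lower estimator cannot distinguish members of the family from functions that the family can imitate on every finite sample. We show that this is the only source of asymptotic bias.

\begin{definition}
A measurable function $\psi\colon\mathcal X\to[-\infty,\infty]$ is \emph{attainable} if, for every $k\ge1$ and $Q^k$-almost every $(x_1,\dots,x_k)$, the following holds: for all real numbers $q_i>\psi(x_i)$, there is a $t\in\T$ such that $f_t(x_i)<q_i$ for $i=1,\dots,k$.
\end{definition}

Every $f_t$ is attainable. The notion is a one-sided relative of the almost sure shattering condition in \cite{Tal87}.

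\begin{theorem}\label{thm:limit}
Assume that $\underline f\coloneqq\inf_tf_t$ is integrable. Then, almost surely and in $L^1$,
\begin{equation}
\lim_{n\to\infty}\estlow=\min\{Q\psi\colon\psi\text{ is integrable and attainable}\}.
\end{equation}
So $\estlow$ is consistent if and only if $Q\psi\ge\lowtheta$ for every such $\psi$.
\end{theorem}

The assumption holds if all $f_t$ are non-negative. It also holds for the Glivenko-Cantelli classes of \cite{Troffaes}, that is, when $E\sup_t|Q_ny_t|\to0$. Indeed, $\underline f\ge\lowtheta-\sup_ty_t^+$, and $Q(\sup_ty_t^+)\le nE\sup_t|Q_ny_t|$ by Jensen's inequality.

\begin{proof}
The process $n\estlow$ is superadditive, and $Q\underline f\le E(\estlow)\le\lowtheta$. By Kingman's ergodic theorem, $\estlow$ converges almost surely and in $L^1$ to a constant $\ell$. If $\psi$ is integrable and attainable, then $\estlow\le Q_n\psi$ almost surely, so $\ell\le Q\psi$. It remains to find such a $\psi$ with $Q\psi\le\ell$.

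Enumerate $\T$. Let $\mathcal G$ be the countable algebra generated by the sets $\{f_t<q\}$ with $q$ rational. For a rational vector $\mathbf q=(q_1,\dots,q_k)$, consider the rectangles $\prod_i\{f_t<q_i\}$, $t\in\T$. Let $O_{\mathbf q}$ be the complement of their union, and let $O_{\mathbf q,j}$ be the complement of the union of the first $j$ of them. Then $O_{\mathbf q,j}\downarrow O_{\mathbf q}$, and each $O_{\mathbf q,j}$ is a finite disjoint union of rectangles with sides in $\mathcal G$.

By the strong laws for means and for bounded $V$-statistics, we can fix a realisation of $X$ such that $\estlow\to\ell$ and
\begin{gather*}
Q_n(G)\to Q(G),\qquad Q_n(\underline f+M)^-\to Q(\underline f+M)^-,\\
Q_n^k(O_{\mathbf q,j}\setminus O_{\mathbf q})\to Q^k(O_{\mathbf q,j}\setminus O_{\mathbf q})
\end{gather*}
for all $G\in\mathcal G$, all positive integers $M$, $j$, $k$, and all $\mathbf q$. Choose $t_n$ with $Q_nf_{t_n}\to\ell$. Pass to a subsequence along which $Q_n(G\cap\{f_{t_n}<q\})$ converges for all $G\in\mathcal G$ and all rational $q$. The limit is additive in $G$ and at most $Q(G)$. Hence it equals $\int_G\phi_q\,\mathrm dQ$ for a $\sigma(\mathcal G)$-measurable $\phi_q$ with values in $[0,1]$. After a change on a null set, $\phi_q$ is non-decreasing in $q$. Define
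\begin{equation}
\psi(x)\coloneqq\inf\{q\in\mathbb Q\colon\phi_q(x)>0\}.
\end{equation}

The rectangle belonging to $t_n$ does not meet $O_{\mathbf q}$, so
\begin{equation}
\int_{O_{\mathbf q,j}}\prod_i\phi_{q_i}(x_i)\,\mathrm dQ^k
=\lim_nQ_n^k\Bigl(O_{\mathbf q,j}\cap\prod_i\{f_{t_n}<q_i\}\Bigr)
\le Q^k(O_{\mathbf q,j}\setminus O_{\mathbf q}).
\end{equation}
Letting $j\to\infty$, we see that $\prod_i\phi_{q_i}(x_i)$ vanishes almost everywhere on $O_{\mathbf q}$. This product is positive whenever $q_i>\psi(x_i)$ for all $i$. Therefore $\psi$ is attainable. In particular, $\psi\ge\underline f$ almost everywhere.

For real $z$ and rational $q>z$, we have $\limsup_nQ_n(f_{t_n}\le z)\le Q\phi_q\le Q(\psi\le q)$. Letting $q\downarrow z$ gives $Q(\psi>z)\le\liminf_nQ_n(f_{t_n}>z)$. Integrate over $z>-M$ and use Fatou's lemma:
\begin{equation}
Q(\psi+M)^+\le\liminf_nQ_n(f_{t_n}+M)^+\le\ell+M+Q(\underline f+M)^-.
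\end{equation}
So $\psi$ is integrable, and $Q\psi\le\ell+Q(\underline f+M)^-$. Now let $M\to\infty$.
\end{proof}

\subsection{One-Sided Discrepancy Bounds}

By \eqref{eq:identity}, the quantity that governs the error is the \emph{one-sided discrepancy}
\begin{equation}
D_{n,p}(y)\coloneqq\Bigl\|\sup_t(Q_ny_t)^+\Bigr\|_p,\qquad 1\le p<\infty.
\end{equation}
We also put $s_{n,p}(y)\coloneqq\sup_t\|Q_ny_t\|_p$. This involves only one sample mean at a time, and plays the role of $\sigma_1/\sqrt n$ in \eqref{eq:old}. Because the noise is centred, $s_{n,1}(y)\le2D_{n,1}(y)$.

Recall from \cite{Tal14} that, for a pseudo-metric on $\T$,
\begin{equation}
\gamma_\alpha\coloneqq\inf\sup_t\sum_{k\ge0}2^{k/\alpha}\Delta(A_k(t)).
\end{equation}
The infimum runs over increasing sequences of partitions $\mathcal A_k$, where $\mathcal A_0$ has one cell and $\mathcal A_k$ has at most $2^{2^k}$ cells. The cell containing $t$ is $A_k(t)$, and $\Delta$ is the diameter. For a family of functions $h=(h_t)_{t\in\T}$, we compute $\gamma_2(h)$ with the distance $|h_s-h_t|_2$, and $\gamma_1(h)$ with the distance $|h_s-h_t|_\infty$. The functional in \eqref{eq:old} is $\gamma_2(y)$.

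\begin{definition}
The \emph{chaining cost} of $h$ is
\begin{equation}
C_{n,p}(h)\coloneqq\frac{\gamma_2(h)+\sqrt p\,\sup_t|h_t|_2}{\sqrt n}+\frac{\gamma_1(h)+p\sup_t|h_t|_\infty}{n}.
\end{equation}
The \emph{one-sided Talagrand functional} of $y$ is
\begin{equation}\label{eq:Gamma}
\Gamma_{n,p}(y)\coloneqq\inf\Bigl\{C_{n,p}(h)+\sup_tQ|r_t|+\Bigl\|\sup_tQ_n(r_t^+)\Bigr\|_p\Bigr\},
\end{equation}
where the infimum runs over all decompositions $y_t=h_t+r_t$ into integrable functions.
\end{definition}

The function $r_t^-$ holds the upward spikes of $f_t$, and it enters \eqref{eq:Gamma} only through its mean. The two-sided theorem has $|r_t|$ in place of $r_t^+$ in the last term. Here is our main result.

\begin{theorem}\label{thm:main}
There is a universal constant $L$ such that, for every countable family $y$ of centred integrable functions, every $n\ge1$ and every $1\le p<\infty$,
\begin{equation}\label{eq:main}
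\Gamma_{n,p}(y)/L\le D_{n,p}(y)\le L\,\Gamma_{n,p}(y).
\end{equation}
Moreover,
\begin{equation}\label{eq:error}
\|\estlow-\lowtheta\|_p\le L\,\Gamma_{n,p}(y)+s_{n,p}(y).
\end{equation}
Conversely, if $y$ is kept fixed and $\theta$ ranges over the bounded functions on $\T$, with $f_t=\theta(t)-y_t$, then
\begin{equation}\label{eq:converse}
\sup_\theta\|\estlow-\lowtheta\|_p\ge\bigl(\Gamma_{n,p}(y)+s_{n,p}(y)\bigr)/L.
\end{equation}
For $p=1$, the term $s_{n,p}(y)$ can be omitted from both bounds.
\end{theorem}

By Markov's inequality, the absolute error exceeds $e$ times the right hand side of \eqref{eq:error} with probability at most $e^{-p}$.

By \eqref{eq:converse}, the new bound is never worse than \eqref{eq:old}, up to a constant. Explicitly, suppose that the process $Q_ny_t$ and its increments have Gaussian tail bounds, as used in the proof of \eqref{eq:old}. Sub-Gaussian chaining \cite{Dirksen} and \eqref{eq:main} then give
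\begin{equation}
\Gamma_{n,p}(y)+s_{n,p}(y)\le L\,\frac{\gamma_2(y)+\sqrt p\,\sup_t|y_t|_2}{\sqrt n}\le L\sqrt p\;\frac{\sigma_1+\gamma_2(y)}{\sqrt n}.
\end{equation}

As in the two-sided theorem, the last term of \eqref{eq:Gamma} is the supremum of a non-negative process, of the kind studied in \cite{PP}. It cannot be dropped. Let $Q$ be uniform on $[0,1]$, and let $y_t=\ind_{I_t}-Q(I_t)$, where $I_t$ runs through the finite unions of rational intervals of total length at most $\epsilon$. With $h=0$, the first two terms add up to at most $2\epsilon$, yet $D_{n,1}(y)\ge1-\epsilon$.

The proof uses four published results. Below, $\xi_1,\dots,\xi_n$ are independent uniform signs, independent of $X$.
\begin{enumerate}[label=(F\arabic*)]
\item\label{F:chain} Chaining with Bernstein's inequality \cite[Theorem~3.5]{Dirksen}: for every countable family $h$, we have $\|\sup_t|Q_nh_t-Qh_t|\|_p\le LC_{n,p}(h)$.
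\item\label{F:nets} Approximating sets \cite[Section~2.3]{Tal14}: let $H$, $H_0$, $H_1,\dots$ be subsets of a normed space, where $H_0$ has one point and $H_k$ has at most $2^{2^k}$ points. Then $\gamma_\alpha(H)\le L\sup_{u\in H}\sum_k2^{k/\alpha}\operatorname{dist}(u,H_k)$ for $\alpha\in\{1,2\}$.
\item\label{F:bern} The Bernoulli theorem \cite{BL}: if a finite family of vectors $v_t\in\reals^n$ satisfies $E\max_t\sum_i\xi_iv_{t,i}\le\lambda$, then $v_t=c_t+b_t$, where $\sum_i|b_{t,i}|\le L\lambda$ for all $t$, and the Euclidean $\gamma_2$ functional of $(c_t)$ is at most $L\lambda$.
\item\label{F:kkm} The Knaster-Kuratowski-Mazurkiewicz lemma \cite{KKM}: let $\T$ be finite, and let $F_t$, $t\in\T$, be closed sets of probability measures on $\T$. If every probability measure $\mu$ lies in $F_t$ for some $t$ with $\mu(\{t\})>0$, then the $F_t$ have a common element.
\end{enumerate}

We pass between the sample and $Q$ by means of Talagrand's truncated distances. For a measure $\nu$, a function $u$ and $a>0$, put
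\begin{equation}
N_\nu(u,a)\coloneqq\int\min(u^2/a^2,1)\,\mathrm d\nu.
\end{equation}
This is non-increasing in $a$, and its square root is subadditive in $u$.

\begin{definition}
A \emph{$(K,\lambda)$-chain} for a family $y$ and a measure $\nu$ consists of partitions $\mathcal B_k$ of the index set, $k\ge0$, with at most $\exp(K2^k)$ cells, and of numbers $a_k(t)>0$ that are constant on the cells of $\mathcal B_k$. Writing $B_k(t)$ for the cell containing $t$, we require that, for all $t$,
\begin{equation}
\sum_{k\ge0}2^ka_k(t)\le\lambda,\qquad N_\nu(y_s-y_t,a_k(t))\le K2^k\quad(k\ge0,\ s\in B_k(t)).
\end{equation}
\end{definition}

A chain remains a chain if $K$ or $\lambda$ is increased. We choose scales from the grid $G_k(\lambda)\coloneqq\{2^j\lambda\colon j\in\mathbb Z,\ j\ge-2k\}$. The next two lemmas convert decompositions into chains and back. They are variants of arguments in \cite{BL,Tal21}, and we prove them in the form that we need. Neither requires $y$ to be centred.

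\begin{lemma}\label{lem:tochain}
Let $\lambda>0$ and $y_t=c_t+b_t$. Assume that $\int|b_t|\,\mathrm d\nu\le\lambda$ for all $t$, and that the $\gamma_2$ functional of $(c_t)$ in $L^2(\nu)$ is at most $\lambda$. Then there is a $(9,20\lambda)$-chain for $y$ and $\nu$.
\end{lemma}
\begin{proof}
Take partitions $\mathcal A_k$ for $(c_t)$ with $\sum_k2^{k/2}\Delta(A_k(t))\le2\lambda$ for all $t$. Let $\beta_k(t)$ be the least $a\in G_k(\lambda)$ with $N_\nu(b_t,a)\le2^k$. Since $N_\nu(b_t,a)\le\lambda/a$, we have $\beta_k(t)\le2^{-k}\lambda$. So $\beta_k$ takes at most $k+1$ values.

If $\beta_k(t)>4^{-k}\lambda$, then $2^k<N_\nu(b_t,\beta_k(t)/2)$. Grouping these $k$ by the value $a=\beta_k(t)/2$, we find
\begin{equation}
\sum_k2^k\beta_k(t)\le2\lambda+4\sum_{a\in2^{\mathbb Z}\lambda}aN_\nu(b_t,a)\le18\lambda,
\end{equation}
because $\sum_{a\in2^{\mathbb Z}\lambda}\min(z^2/a,a)\le4|z|$ for real $z$.

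Let $\mathcal B_k$ be the refinement of $\mathcal A_k$ by the value of $\beta_k$, and let
\begin{equation}
a_k(t)\coloneqq\max\{\beta_k(t),2^{-k/2}\Delta(A_k(t))\}.
\end{equation}
Then $\sum_k2^ka_k(t)\le20\lambda$. For $s\in B_k(t)$, each of $c_s-c_t$, $b_s$ and $b_t$ has $N_\nu(\cdot,a_k(t))\le2^k$. Hence $N_\nu(y_s-y_t,a_k(t))\le9\cdot2^k$.
\end{proof}

\begin{lemma}\label{lem:fromchain}
Assume that there is a $(768,\lambda)$-chain for $y$ and $\nu=nQ$, and that
\begin{equation}\label{eq:root}
nQ\min(py_t^2/\lambda,|y_t|)\le\lambda\qquad\text{for all }t.
\end{equation}
Then there is a decomposition $y=h+r$ with $C_{n,p}(h)+\sup_tQ|r_t|\le L\lambda/n$.
\end{lemma}
\begin{proof}
Put $K\coloneqq768$, and let $m$ be the integer with $2^m\le p<2^{m+1}$. The common refinement $\mathcal C_k$ of $\mathcal B_0,\dots,\mathcal B_k$ has at most $\exp(2K2^k)\le2^{2^{k+12}}$ cells. Pick a point in each cell, and let $\pi_k(t)$ be the point picked in the cell of $t$.

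Fix $t$. Put $z_m\coloneqq0$ and $a_m\coloneqq\lambda/p$. For $k>m$, put $z_k\coloneqq y_{\pi_k(t)}$ and $a_k\coloneqq a_k(t)$. Let $u_k\coloneqq z_{k+1}-z_k$. Then $\sum_{k\ge m}2^ka_k\le2\lambda$, and
\begin{equation}\label{eq:links}
N_\nu(u_k,a_k)\le K2^k,\qquad N_\nu(y_t-z_k,a_k)\le K2^k\qquad(k\ge m).
\end{equation}
For $k>m$, this holds because $t$, $\pi_k(t)$ and $\pi_{k+1}(t)$ lie in one cell of $\mathcal B_k$. For $k=m$, it holds because \eqref{eq:root} gives $N_\nu(y_s,\lambda/p)\le p$ for all $s$.

We stop the chain at its first large increment:
\begin{equation}
v_k\coloneqq u_k\ind\{|u_j|\le a_j\text{ for }m\le j\le k\},\qquad h_t\coloneqq\sum_{k\ge m}v_k.
\end{equation}
We have $|v_k|_\infty\le a_k$ and $|v_k|_2\le a_k\sqrt{K2^k/n}$. The partial sum $\sum_{m\le j<k}v_j$ depends on $t$ only through its cell in $\mathcal C_k$. So \ref{F:nets} applies, with $H_k$ the set of all sums $\sum_{m\le j<k-12}v_j$, an empty sum being zero. Summing geometric series, and using $p<2^{m+1}$, we get
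\begin{align*}
\gamma_2(h)+\sqrt p\,\sup_t|h_t|_2&\le L\sup_t\sum_{k\ge m}2^{k/2}|v_k|_2\le L\lambda/\sqrt n,\\
\gamma_1(h)+p\sup_t|h_t|_\infty&\le L\sup_t\sum_{k\ge m}2^k|v_k|_\infty\le L\lambda.
\end{align*}
Thus $C_{n,p}(h)\le L\lambda/n$.

To bound $r_t=y_t-h_t$, let $E_k\coloneqq\{|u_k|>a_k\}\cup\{|y_t-z_k|>a_k\}$. By \eqref{eq:links}, $\nu(E_k)\le2K2^k$. Outside all the $E_k$, we have $h_t=\lim_kz_k=y_t$. At any other point, let $k$ be the first index for which the point lies in $E_k$. If $k>m$, then $h_t=z_{k-1}+\sum_{j\ge k-1}v_j$ and $|y_t-z_{k-1}|\le a_{k-1}$, so $|r_t|\le2\sum_{j\ge k-1}a_j$. If $k=m$, then $|r_t|\le|y_t|\ind\{|y_t|>a_m\}+2\sum_{j\ge m}a_j$. Using \eqref{eq:root} once more,
\[
nQ|r_t|\le\lambda+4K\sum_{k\ge m}2^k\sum_{j\ge\max(m,k-1)}a_j\le(1+32K)\lambda.\qedhere
\]
\end{proof}

The next lemma is the central step. It produces a chain, which is a symmetric object, from a bound on one side only. The transfer from the sample to $Q$ adapts an idea of \cite{BM}. The use of a fixed point theorem to select a measure follows an argument of Ball, reported in \cite[Lemma~3.1]{MN}.

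\begin{lemma}\label{lem:key}
If $y$ is centred and $nD_{n,1}(y)\le\lambda$, where $0<\lambda<\infty$, then there is a $(768,L\lambda)$-chain for $y$ and $\nu=nQ$.
\end{lemma}
\begin{proof}
We assume that $\T$ is finite until the last step.

\emph{Step 1: a chain on a random subset.} With $E_\xi$ denoting expectation over the signs only, put
\begin{equation}
M\coloneqq E_\xi\max_t\Bigl(\sum_{i=1}^n(1+\xi_i)y_t(X_i)\Bigr)^+.
\end{equation}
For fixed signs, the inner sum is twice the conditional expectation of $nQ_ny_t$ given those $X_i$ for which $\xi_i=1$. So $E(M)\le2\lambda$ by Jensen's inequality. Also, for each fixed $t$, we have $E(nQ_ny_t)^-=E(nQ_ny_t)^+\le\lambda$. Define
\begin{equation}
U\coloneqq\{t\colon nQ_ny_t\ge-8\lambda\}\quad\text{if }M\le16\lambda,\qquad U\coloneqq\emptyset\quad\text{otherwise}.
\end{equation}
By Markov's inequality, $P(t\in U)\ge3/4$ for every $t$. Whenever $U$ is non-empty,
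\begin{equation}
E_\xi\max_{t\in U}\sum_{i=1}^n\xi_iy_t(X_i)\le M+8\lambda\le24\lambda.
\end{equation}
Apply \ref{F:bern}, and then Lemma~\ref{lem:tochain} with the counting measure on $\{1,\dots,n\}$. This gives a $(9,\lambda')$-chain for $(y_t)_{t\in U}$ and $\hat\nu\coloneqq nQ_n$, where $\lambda'=L\lambda$ does not depend on the sample.

\emph{Step 2: from the sample to $Q$.} Let
\begin{equation}
V_k(t,a)\coloneqq\{s\in\T\colon N_\nu(y_s-y_t,a)\le48\cdot2^k\}.
\end{equation}
This set is all of $\T$ when $a$ is large. For a probability measure $\mu$ on $\T$, define
\begin{equation}
\rho_k(t)\coloneqq\min\bigl\{a\in G_k(\lambda')\colon\mu(V_k(t,a))\ge e^{-15\cdot2^k}\bigr\},\qquad J(\mu,t)\coloneqq\sum_k2^k\rho_k(t).
\end{equation}
We claim that $J(\mu,t)\le4\lambda'$ for some $t$ with $\mu(\{t\})>0$.

Call $k$ \emph{active} for $t$ if $\rho_k(t)>4^{-k}\lambda'$. In that case $\mu(V_k(t,\rho_k(t)/2))<e^{-15\cdot2^k}$, and we consider the random set
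\begin{equation}
W_k(t)\coloneqq\{s\in\T\colon N_{\hat\nu}(y_s-y_t,\rho_k(t)/2)\le9\cdot2^k\}.
\end{equation}
For $s\notin V_k(t,\rho_k(t)/2)$, the variable $N_{\hat\nu}(y_s-y_t,\rho_k(t)/2)$ is a sum of independent terms in $[0,1]$, and its mean exceeds $48\cdot2^k$. As $e^{-z}\le1-z/2$ on $[0,1]$, the exponential Markov inequality gives $P(s\in W_k(t))\le e^{(9-24)2^k}$. Hence $E\mu(W_k(t))\le2e^{-15\cdot2^k}$, and
\begin{equation}
P\bigl(\mu(W_k(t))\ge e^{-12\cdot2^k}\bigr)\le2e^{-3\cdot2^k}.
\end{equation}

Call $t$ \emph{good} if $t\in U$ and $\mu(W_k(t))<e^{-12\cdot2^k}$ for all $k$ that are active for $t$. Since $\sum_ke^{-3\cdot2^k}<1/16$, every $t$ is good with probability at least $5/8$. Fix a sample for which the good points have $\mu$-measure at least $5/8$, and take the chain $(\mathcal B_k,a_k)$ from Step~1.

The cells of $\mathcal B_k$ with measure below $e^{-12\cdot2^k}$ have total measure at most $e^{-3\cdot2^k}$. So there is a good $t$ with $\mu(\{t\})>0$ such that $\mu(B_k(t))\ge e^{-12\cdot2^k}$ for all $k$. If $k$ is active for this $t$, then $B_k(t)$ cannot be contained in $W_k(t)$, which forces $a_k(t)>\rho_k(t)/2$. Thus $\rho_k(t)\le2a_k(t)+4^{-k}\lambda'$ for all $k$, and the claim follows.

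\emph{Step 3: one measure for all parameters.} For $a\in G_k(\lambda')$, the condition $\rho_k(t)\le a$ says that $\mu(V_k(t,a))\ge e^{-15\cdot2^k}$, which is a closed condition on $\mu$. So $J(\cdot,t)$ is lower semicontinuous. By Step~2 and \ref{F:kkm}, there is a $\mu$ with $J(\mu,t)\le4\lambda'$ for all $t$. For this $\mu$, each $\rho_k$ takes at most $k+3$ values, all between $4^{-k}\lambda'$ and $2^{2-k}\lambda'$.

For each $k$ and each such value $a$, take a maximal pairwise disjoint family of sets $V_k(z,a)$ with $\rho_k(z)=a$. It has at most $e^{15\cdot2^k}$ members, which we number. For every $t$ with $\rho_k(t)=a$, the set $V_k(t,a)$ meets one of the members. Label $t$ by $a$ and by the number of such a member.

Two points $s$ and $t$ with the same label are joined by four steps, each with $N_\nu(\cdot,a)\le48\cdot2^k$. Hence $N_\nu(y_s-y_t,a)\le768\cdot2^k$. The partitions by label, with the scales $\rho_k(t)$, therefore form a $(768,4\lambda')$-chain.

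\emph{Step 4: countable $\T$.} Apply the above to finite sets increasing to $\T$. For each $k$, the labels lie in one fixed finite set. Along a diagonal subsequence, the label of every $t$ at every level is eventually constant. The limiting labels define the required chain.
\end{proof}

Next, we verify condition \eqref{eq:root}, which concerns one function at a time.

\begin{lemma}\label{lem:single}
Let $Qu=0$ and $\lambda>0$. If $\|(nQ_nu)^+\|_p\le\lambda/10$, then
\begin{equation}
nQ\min(pu^2/\lambda,|u|)\le\lambda.
\end{equation}
\end{lemma}
\begin{proof}
We first show that
\begin{equation}\label{eq:dual}
nQ(u\eta)\le\lambda\qquad\text{whenever }|\eta|\le1\text{ and }nQ\eta^2\le p.
\end{equation}
Suppose that $p\ge2$. The variable $\Lambda\coloneqq\prod_{i=1}^n\bigl(1+(\eta(X_i)-Q\eta)/2\bigr)$ is non-negative, with $E(\Lambda)=1$ and $E(\Lambda^2)\le e^{p/4}$. Interpolation gives $\|\Lambda\|_{p/(p-1)}\le\|\Lambda\|_2^{2/p}\le e^{1/4}$. So, by H\"older's inequality,
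\begin{equation}
nQ(u\eta)=2E(\Lambda\,nQ_nu)\le2e^{1/4}\lambda/10\le\lambda.
\end{equation}

Suppose that $p<2$, and write $u_i\coloneqq u(X_i)$ and $\eta_i\coloneqq\eta(X_i)$. As $u$ is centred, $E|\sum_iu_i|\le2\lambda/10$. Symmetrisation of this single sum and Khinchine's inequality give $E(\sum_iu_i^2)^{1/2}\le4\sqrt2\,\lambda/10$. By the Cauchy-Schwarz inequality,
\begin{equation}
\Bigl(\sum_iu_i^2\Bigr)^{1/2}\ge\sum_i|u_i\eta_i|\Bigl(1+\sum_{j\ne i}\eta_j^2\Bigr)^{-1/2}.
\end{equation}
By independence and Jensen's inequality, the right hand side has mean at least $nQ|u\eta|/\sqrt3$. Since $4\sqrt6<10$, this proves \eqref{eq:dual}.

Now let $\eta_0$ be $pu/\lambda$ clipped to $[-1,1]$, and let $b\coloneqq nQ(u\eta_0)$. This is the quantity that we must bound, and $nQ\eta_0^2\le pb/\lambda$. If $b>\lambda$, then \eqref{eq:dual} applies to $\eta=\sqrt{\lambda/b}\,\eta_0$ and gives $\sqrt{\lambda b}\le\lambda$, a contradiction.
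\end{proof}

The last lemma removes all cancellation from the remainder, at the price of its mean.

\begin{lemma}\label{lem:positive}
For every countable family $r$ of integrable functions,
\begin{equation}
\Bigl\|\sup_tQ_n(r_t^+)\Bigr\|_p\le\Bigl\|\sup_t(Q_nr_t)^+\Bigr\|_p+\sup_tQ(r_t^-).
\end{equation}
\end{lemma}
\begin{proof}
By monotone convergence, we may assume that $\T$ is finite. Put $b\coloneqq\max_tQ(r_t^-)$ and $\Phi(z)\coloneqq(z^+)^p$. Given real numbers $c_t$ with maximum $c=c_{t_0}$, let $V\coloneqq\max_t(c_t+r_t(X_1))-c$. Then $\max_t(c_t+r_t^+(X_1))=c+V^+$. Also $E(V^-)\le b$, because $V\ge r_{t_0}(X_1)$.

Let $\zeta\ge0$ be a subgradient of $\Phi$ at $c$. Treating $V\ge0$ and $V<0$ separately, convexity gives
\begin{equation}
\Phi(c+V+b)\ge\Phi(c+V^+)+\zeta(b-V^-).
\end{equation}
Taking expectations,
\begin{equation}
E\Phi\Bigl(\max_t\bigl(c_t+r_t^+(X_1)\bigr)\Bigr)\le E\Phi\Bigl(\max_t\bigl(c_t+r_t(X_1)+b\bigr)\Bigr).
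\end{equation}
Use this to replace $r_t^+(X_i)$ by $r_t(X_i)+b$ for $i=1,\dots,n$ in turn, each time conditioning on the other observations. We obtain
\begin{equation}
E\Phi\bigl(\max_tnQ_n(r_t^+)\bigr)\le E\Phi\bigl(\max_tnQ_nr_t+nb\bigr),
\end{equation}
and Minkowski's inequality finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For any decomposition $y=h+r$, we have $Qh_t=-Qr_t$, so
\begin{equation}\label{eq:split}
Q_ny_t=(Q_nh_t-Qh_t)-Qr_t+Q_nr_t.
\end{equation}
Together with \ref{F:chain}, this gives the upper bound in \eqref{eq:main}.

For the lower bound, we may assume that $D_{n,p}(y)$ is finite. Take any $\delta>D_{n,p}(y)$. By Lemmas~\ref{lem:key} and~\ref{lem:single}, the assumptions of Lemma~\ref{lem:fromchain} hold with $\lambda=Ln\delta$. So there is a decomposition with $C_{n,p}(h)+\sup_tQ|r_t|\le L\delta$. Solving \eqref{eq:split} for $Q_nr_t$ and using \ref{F:chain}, we get $\|\sup_t(Q_nr_t)^+\|_p\le L\delta$. Lemma~\ref{lem:positive} now gives $\|\sup_tQ_n(r_t^+)\|_p\le L\delta$. Hence $\Gamma_{n,p}(y)\le L\delta$, which proves \eqref{eq:main}.

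By \eqref{eq:identity}, $\|(\lowtheta-\estlow)^+\|_p\le D_{n,p}(y)$, and $\|(\estlow-\lowtheta)^+\|_p\le g(t)+s_{n,p}(y)$ for every $t$. Since $\inf_tg(t)=0$, we obtain \eqref{eq:error}.

For constant $\theta$, the error has norm at least $D_{n,p}(y)$, by \eqref{eq:identity}. This proves \eqref{eq:converse} if $D_{n,p}(y)$ is infinite. Otherwise, fix $t_0$, and let $\theta(t_0)=0$ and $\theta(t)=M$ for $t\ne t_0$. As $M\to\infty$, the difference $\lowtheta-\estlow$ tends almost surely to $Q_ny_{t_0}$. By Fatou's lemma, the supremum in \eqref{eq:converse} is also at least $s_{n,p}(y)$, and \eqref{eq:converse} follows. The last statement follows from $s_{n,1}(y)\le2D_{n,1}(y)$.
\end{proof}

The proof also recovers the two-sided theorem. For the same decomposition, Lemma~\ref{lem:positive} applied to $-r$ gives $\|\sup_tQ_n(r_t^-)\|_p\le D_{n,p}(-y)+L\delta$. So one chaining part serves both sides, and its cost is bounded by the discrepancy on either one of them.

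\subsection{Local Bounds and the Upper Estimator}

Theorem~\ref{thm:main} is sharp in the worst case over $\theta$. For a given $\theta$, parameters with a large gap should count for less. Because the theorem holds for arbitrary families, we can account for this by the familiar device of normalising the process \cite{GK}. For $\epsilon>0$, put $y^\epsilon_t\coloneqq y_t/(g(t)+\epsilon)$.

\begin{theorem}\label{thm:local}
Let $L$ be the constant of Theorem~\ref{thm:main}.
\begin{enumerate}[label=(\alph*)]
\item If $\|(\lowtheta-\estlow)^+\|_p\le\epsilon$, then $\Gamma_{n,p}(y^\epsilon)\le2L$.
\item If $\Gamma_{n,p}(y^\epsilon)\le1/(eL)$, then $P(\lowtheta-\estlow>\epsilon)\le e^{-p}$.
\end{enumerate}
\end{theorem}
\begin{proof}
By \eqref{eq:identity}, $Q_ny^\epsilon_t\le1+(\lowtheta-\estlow)^+/\epsilon$. So in case (a), $D_{n,p}(y^\epsilon)\le2$, and \eqref{eq:main} applies. In case (b), $D_{n,p}(y^\epsilon)\le1/e$. By \eqref{eq:identity}, the event in question is $\{\sup_tQ_ny_t^\epsilon>1\}$, and Markov's inequality bounds its probability.
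\end{proof}

Suppose now that $\est_n(X,\cdot)$ has a measurable minimiser $\tau(X)$, and let $X'$ be an independent copy of $X$. The upper estimator of \cite{Troffaes} is $\estupp\coloneqq\est_n(X,\tau(X'))$. Its consistency was left open there. The standard argument for empirical risk minimisers shows that our functional controls it as well.

\begin{theorem}
We have $E|\estupp-\lowtheta|\le3D_{n,1}(y)\le L\,\Gamma_{n,1}(y)$. So the upper estimator is consistent whenever $\Gamma_{n,1}(y)\to0$, and in particular for every Glivenko-Cantelli class.
\end{theorem}
\begin{proof}
Since $\theta(\tau(X))=\estlow+Q_ny_{\tau(X)}$ and $E(\estlow)\le\lowtheta$, we have $E(g(\tau(X)))\le D_{n,1}(y)$. Conditioning on $X'$ gives $E|\estupp-\lowtheta|\le E(g(\tau(X')))+s_{n,1}(y)\le3D_{n,1}(y)$.
\end{proof}

\section{Trimmed Importance Sampling}
\label{sec:is}

We now apply these results to a credal set $\{P_t\colon t\in\T\}$, with densities $w_t\coloneqq\mathrm dP_t/\mathrm dQ$ relative to the sampling distribution. We wish to estimate $\underline P(f)\coloneqq\inf_tP_t(f)$ for a bounded gamble $f$, which we scale so that $0\le f\le1$.

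\subsection{Standard and Trimmed Estimates}

The standard estimate is $\inf_tQ_n(w_tf)$. The self-normalised estimate is $\inf_tQ_n(w_tf)/Q_nw_t$. The latter is a lower envelope of linear previsions and hence coherent \cite{Troffaes}, and this remains true if the $w_t$ are replaced by any strictly positive functions. For $1\le p\le n$, put
\begin{equation}
\delta_{n,p}\coloneqq\Bigl\|\Bigl(1-\inf_tQ_nw_t\Bigr)^+\Bigr\|_p+\sqrt{\frac pn},\qquad
\kappa_{n,p}\coloneqq\frac{\gamma_2(w)+\sqrt p\,\sup_t|w_t|_2}{\sqrt n}.
\end{equation}
The quantity $\kappa_{n,p}$ has the form of \eqref{eq:old}, and may be infinite. The quantity $\delta_{n,p}$ involves a moment of a variable in $[0,1]$. It can be estimated by repeatedly minimising the average weight, without evaluating any gamble.

\begin{theorem}\label{thm:is}
Let $1\le p\le n$.
\begin{enumerate}[label=(\alph*)]
\item For every measurable $f$ with values in $[0,1]$,
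\begin{equation}
\Bigl\|\sup_t\bigl(P_t(f)-Q_n(w_tf)\bigr)^+\Bigr\|_p\le L\delta_{n,p}.
\end{equation}
In particular, the standard estimate has mean absolute error at most $L\delta_{n,1}$.
\item There are strictly positive functions $\tilde w_t$, depending only on $Q$, $w$, $n$ and $p$, such that for every such $f$,
\begin{equation}
\biggl\|\sup_t\Bigl|\frac{Q_n(\tilde w_tf)}{Q_n\tilde w_t}-P_t(f)\Bigr|\biggr\|_p\le L\min(\delta_{n,p},\kappa_{n,p}).
\end{equation}
The same bound holds for the error of the coherent estimate $\inf_tQ_n(\tilde w_tf)/Q_n\tilde w_t$.
\end{enumerate}
\end{theorem}
\begin{proof}
Apply Theorem~\ref{thm:main} to $y_t=1-w_t$, and absorb the constant $1$ into the chaining part, which costs at most $2\sqrt{p/n}$. We obtain $w_t=h_t-r_t$ with
\begin{equation}\label{eq:weights}
C_{n,p}(h)+\sup_tQ|r_t|+\Bigl\|\sup_tQ_n(r_t^+)\Bigr\|_p\le L\delta_{n,p}.
\end{equation}
Multiplication by $f$ does not increase the chaining cost, and
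\begin{equation}
P_t(f)-Q_n(w_tf)\le|Q_n(h_tf)-Q(h_tf)|+Q|r_t|+Q_n(r_t^+).
\end{equation}
So the inequality in (a) follows from \ref{F:chain}. The bound on the mean absolute error then follows from Theorem~\ref{thm:main}.

For (b), put $\epsilon\coloneqq\min(\delta_{n,p},\kappa_{n,p})>0$. There is a decomposition $w=h-r$ with $C_{n,p}(h)+\sup_tQ|r_t|\le L\epsilon$. If $\epsilon=\delta_{n,p}$, this is \eqref{eq:weights}. If $\epsilon=\kappa_{n,p}$, apply Lemma~\ref{lem:tochain} with $\nu=nQ$, $c=w$, $b=0$ and $\lambda=n\epsilon$. Then apply Lemma~\ref{lem:fromchain} with $\lambda=20n\epsilon$; condition \eqref{eq:root} holds because $pQw_t^2\le n\epsilon^2$.

Let $\tilde w_t\coloneqq\max(h_t,\epsilon)$. As $w_t\ge0$, we have $|\tilde w_t-w_t|\le|r_t|+\epsilon$. Also $C_{n,p}(\tilde wf)\le C_{n,p}(h)+2\epsilon$. By \ref{F:chain}, the variable $R_f\coloneqq\sup_t|Q_n(\tilde w_tf)-P_t(f)|$ satisfies $\|R_f\|_p\le L\epsilon$. Finally, the ratio $Q_n(\tilde w_tf)/Q_n\tilde w_t$ lies in $[0,1]$, so it differs from its numerator by at most $|1-Q_n\tilde w_t|\le R_1$. The supremum in (b) is therefore at most $R_f+R_1$.
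\end{proof}

Troffaes asked for a simple way to bound the Talagrand functional in importance sampling. Equation~\eqref{eq:weights} provides one for the one-sided functional of the weights, and part (a) shows that this suffices for all bounded gambles.

\subsection{Example}
\label{sec:example}

Let $Q$ be uniform on $(0,1]$, let $I_j\coloneqq(\frac1{j+1},\frac1j]$, and consider the densities
\begin{equation}
w_j\coloneqq1-\frac1{j+1}+j\ind_{I_j}\quad(j\ge1),\qquad w_\infty\coloneqq1.
\end{equation}
With $t=1/j$ as parameter, the parameter set is compact, the weights are continuous in $t$, and their variances are at most $1$. So the standing assumptions of \cite{Troffaes} hold.

Consider first $f=1$, with noise $y_j=\frac1{j+1}-j\ind_{I_j}$. For distinct finite $i$ and $j$,
\begin{equation}
|y_i-y_j|_2^2=\frac i{i+1}+\frac j{j+1}-\Bigl(\frac1{i+1}-\frac1{j+1}\Bigr)^2\ge\frac34,
\end{equation}
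so $\gamma_2(y)=\infty$. Because $\sum_jjQ(I_j)=\infty$, we also have $E\sup_j|Q_ny_j|=\infty$ for every $n$. Thus the Glivenko-Cantelli condition fails, and neither \eqref{eq:old} nor the two-sided decomposition theorem gives any bound.

For $n\ge2$, let $J\coloneqq\lceil\sqrt{n/\log n}\rceil$. Take $h_j=y_j$ for $j\le J$, and $h_j=0$ otherwise. This family has at most $J+1$ elements, with $|h_j|_2\le1$ and $|h_j|_\infty\le J$. So $\gamma_2(h)\le L\sqrt{\log n}$ and $\gamma_1(h)\le LJ\log n$. The remainder satisfies $r_j^+\le1/J$ and $Q|r_j|\le2/J$. Hence
\begin{equation}
\Gamma_{n,1}(y)\le L\sqrt{\log n/n}.
\end{equation}
By Theorems~\ref{thm:main} and~\ref{thm:is}, the standard and the trimmed estimates both have mean absolute error at most $L\sqrt{\log n/n}$, for every gamble with values in $[0,1]$.

For the standard estimate and $f=1$, this order is exact. Each $I_j$ with $3J\le j\le4J$ contains no sample point with probability at least $n^{-2/9}$. These events are pairwise negatively correlated, and $Jn^{-2/9}\to\infty$. By Chebyshev's inequality, one of them occurs with probability tending to one. The error is then at least $1/(4J+1)$.

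Without trimming, the self-normalised estimate is not even consistent. Take $f(x)=x$, for which $\underline P(f)\ge1/3$. With probability at least $1-1/e$, some sample point lies in an $I_j$ with $j\ge n$. The term $j\ind_{I_j}$ then carries at least half of the total weight, so
\begin{equation}
\frac{Q_n(w_jf)}{Q_nw_j}\le\frac12Q_nf+\frac1n.
\end{equation}
The right hand side tends to $1/4$ almost surely.

\subsection{Open Questions}

The two thresholds in Theorem~\ref{thm:local} differ by a constant factor. The values of $\epsilon$ at which they are crossed can differ by more than a constant, so we have not determined the order of the error for every individual $\theta$. Is there a comparably simple functional that does so?

Theorem~\ref{thm:is}(b) is an existence result, and it uses the normalising constants of the densities. For which credal sets can the trimmed weights be computed efficiently, and can one do without these constants?

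\section{Conclusion}
\label{sec:conclusion}

We sharpened both main results of \cite{Troffaes}. When the lower envelope of the functions is integrable, the estimator converges to the least expectation of an attainable function, which decides consistency. At a finite sample size, its worst case mean absolute error is given by the one-sided Talagrand functional, up to a universal constant and with no assumption beyond integrability. For higher moments, one only has to add the error of a single sample mean.

For importance sampling, the results separate two effects. The standard estimate is accurate as soon as no average weight is much too small. The self-normalised estimate can also be spoilt by weights that are too large, and trimming removes this second effect whilst preserving coherence.

\end{document}
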